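# AVERAGE GENERALIZATION ERROR OF GENERAL NETWORK MODELS: EXPONENTIALLY SMALL BIAS FOR I.I.D. DATA WITH A DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *FPER* estimator of Larsen and Hansen estimates the average generalization error of a smooth, complete, regularized network with bias $o(1/N)$, where $N$ is the number of training samples. This paper constructs an estimator with bias at most $e^{-cN}$ for large $N$. The samples must be i.i.d. with a density in fixed dimension, and the loss must obey a polynomial growth bound with a matching moment condition. The network and the training rule are otherwise arbitrary. If the density is Hölder continuous, the mean square error exceeds the variance of the best unbiased estimator based on $N+1$ samples by at most a factor arbitrarily close to one, apart from a superpolynomially small term. A version for geometrically mixing Markov time series has bias $\exp(-N^\gamma)$ under a density condition and a tail condition. The exponential order cannot be improved in general. The results are asymptotic and do not yield a fast algorithm.

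## INTRODUCTION

Architectures and regularizers are commonly compared by their *average generalization error* $\Gamma$, the test error averaged over training sets of size $N$. This quantity involves $N$ training samples and one test sample, whereas only $N$ samples are observed.

The *FPE* and *GPE* estimators [2], [12] compensate by inflating the training error. Larsen and Hansen [11] refined them into *FPER*, which is consistent and has bias $o(1/N)$. Their derivation uses a complete model, an invertible Hessian of the regularized cost and second order Taylor expansions. It neglects the model error caused by the regularizer.

Later work has lowered the bias or widened the class of models. Yanagihara and Fujisawa [14] combine leave-$k$-out scores to reach any fixed power of $1/N$, provided the risk has an asymptotic expansion. Zou, Rahnama Rad and Maleki [16] bound the bias and variance of cross-validation for smooth, strongly convex costs in growing dimension, a regime not treated here. For arbitrary training rules one may use *sample amplification* [3], [4], which turns $N$ samples into approximately $N+1$. For a bounded loss, its guarantees give a bias of the order of a power of $1/N$. Feldman et al. [7] use amplification to estimate the test error of an arbitrary rule on the actual training set, for finite domains and Gaussian location families.

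The estimator below has exponentially small bias without any smoothness, stability or completeness of the model. It borrows two ideas: drawing synthetic samples from a density fitted to part of the data [3], and expanding around that density to high order [13]. The new elements are a signed filter whose order is proportional to $N$, and a proof that for Hölder densities this filter hardly increases the variance.

## TRAINING AND GENERALIZATION

Write $z=(\boldsymbol x,y)$ for an input-output pair and $\mathcal T=(z(1),\dots,z(N))$ for the training set. A training rule maps $\mathcal T$ to weights $\widehat{\boldsymbol w}$ of a network $f(\boldsymbol x;\boldsymbol w)$. The standard example minimizes

$$C_N(\boldsymbol w)=\frac1N\sum_{k=1}^N[y(k)-f(\boldsymbol x(k);\boldsymbol w)]^2+\boldsymbol w^\top\boldsymbol R\boldsymbol w . \tag{1}$$

Any measurable rule is allowed, including early stopping, pruning and data-driven weight decay. The rule and the network may change with $N$. Define

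$$\ell(z;\mathcal T)=[y-f(\boldsymbol x;\widehat{\boldsymbol w})]^2,\qquad \Gamma=E\{\ell(z;\mathcal T)\},$$

where the test sample $z$ has the law of $z(1)$ and is independent of $\mathcal T$. For a randomized rule, $\ell$ is averaged over the random seed. Throughout, $|\cdot|$ is the maximum norm on vectors.

**Assumption 1** *The samples are i.i.d. with a fixed law $P$ having a density $p$ on $\mathbb R^d$. There are constants $C_0$ and $\nu\ge1$ such that $E|z|^{4\nu}<\infty$ and, for all $N$ and all arguments,*

$$\ell(z(0);z(1),\dots,z(N))\le C_0N^\nu\max_{0\le k\le N}(1+|z(k)|)^\nu .$$

The growth bound holds for networks with uniformly bounded output. It also holds for linear models trained by Eq. (1) with $\boldsymbol R=\kappa\boldsymbol I$ and $\kappa$ at least a fixed power of $1/N$. Incomplete models, singular Hessians and nondifferentiable activations are permitted.

Let $h(z(1),\dots,z(N+1))$ be the average of $\ell$ over all orderings of its $N+1$ arguments. For a rule which ignores the order of the data, $h$ is the leave-one-out score on $N+1$ samples. Then $E\{h\}=\Gamma$. Put

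$$V=\operatorname{Var}\{h\}.$$

By the classical symmetrization and uniqueness argument of Halmos [8], $h$ has the least variance among estimators which use $N+1$ samples and are unbiased for all Hölder densities satisfying the moment condition. Thus $V$ is a natural benchmark, although $h$ cannot be computed from $\mathcal T$.

The dependence of the trained model on the training set is measured by

$$\varphi^2=E\{[\ell(z;\mathcal T)-\bar\ell(z)]^2\},\qquad \bar\ell(z)=E_{\mathcal T}\{\ell(z;\mathcal T)\}.$$

Comparing $h$ with the average of the $\bar\ell(z(k))$ and using Minkowski's inequality gives

$$\sqrt V\le\varphi+\sqrt{\operatorname{Var}\{\bar\ell(z)\}/(N+1)} . \tag{2}$$

## ESTIMATING THE AVERAGE GENERALIZATION ERROR

Fix a tolerance $\eta\in(0,1]$. The estimator has three ingredients.

*A pilot density.* Call the first $N_0=\lceil N/2\rceil$ samples the pilot, and put

$$B=\lceil\log^7N\rceil,\qquad J=\lceil N^{1/(4d)}\rceil,\qquad \tau=B^{-d-2}.$$

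Divide $[-B,B)^d$ into cubic cells of side $1/J$. On each cell let $\hat p$ be $J^d$ times the fraction of pilot samples in that cell, and let $\hat p=0$ outside the box. Let $Q$ be the probability law with density proportional to $\tilde p=\hat p\,1\{\hat p\ge\tau\}$. If $\tilde p\equiv0$, take $Q$ uniform on the box.

*A replacement operator.* Inserting the pilot into $h$ leaves a symmetric function $u$ of $n=N+1-N_0$ arguments, of which only the last is unobserved. Let $Q_i$ integrate the $i$th argument against $Q$, and put

$$M=\frac1n\sum_{i=1}^nQ_i . \tag{3}$$

Thus $M$ replaces a randomly chosen sample by a synthetic one and takes the expectation.

*A filter.* For $r>0$ and complex $\zeta$ define

$$b=(\log N)^{-2},\qquad F_0(t)=\exp\big(-e^{(t-1+\eta/4)/b}\big),\qquad F(\zeta)=\frac{\int_{\mathbb R}F_0(t)e^{-r(\zeta-t)^4}dt}{\int_{\mathbb R}e^{-rt^4}dt},$$

$$\Psi(\zeta)=\frac{F(0)-F(\zeta)}{\zeta\,[F(0)-F(1)]}=\sum_{j\ge0}\psi_j\zeta^j . \tag{4}$$

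**Definition 1** *With $r=10^{-10}\eta^2n$, the filtered cross-validation estimator is*

$$\widehat\Gamma=Q_n\Psi(M)u=\sum_{j\ge0}\psi_j\,Q_nM^ju , \tag{5}$$

*evaluated at $z(N_0+1),\dots,z(N)$.*

Here $Q_nM^ju$ is the expected value of $h$ after the missing sample has been drawn from $Q$ and $j$ random replacements have been made. The construction uses no knowledge of $p$ or of its smoothness.

**Theorem 1** *There is $c>0$, depending only on $\eta$, such that under Assumption 1 the following hold for all sufficiently large $N$.*

*(a) The bias satisfies*

$$|E\{\widehat\Gamma\}-\Gamma|\le e^{-cN}.$$

*(b) If $p$ is Hölder continuous on $\mathbb R^d$ with any positive exponent, then*

$$E\{(\widehat\Gamma-\Gamma)^2\}\le(1+2\eta)V+\exp(-N^{1/3}).$$

*The required size of $N$ depends only on $P$, $\eta$, $C_0$ and $\nu$.*

The proof is in the appendix. The bias is governed by $D(\zeta)=1-\zeta\Psi(\zeta)$. This function is exponentially small near $\zeta=1$, and replacements from an accurate $Q$ hardly change the law of the data. For the variance, $M$ is compared with an average of orthogonal projections. As a result, only the values of $\Psi$ close to $[0,1]$ matter, however large the coefficients $\psi_j$ may be.

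Part (b) and Eq. (2) give consistency whenever $\varphi\to0$ and $\operatorname{Var}\{\bar\ell(z)\}$ stays bounded. In particular, both requirements of [11, Def. 1] can be met without a Hessian.

**Corollary 1** *Assume the conditions of Theorem 1(b) with $\nu\ge2$. Let $\widehat{\boldsymbol w}$ minimize Eq. (1) over a fixed compact set, for a fixed network which is continuous in $\boldsymbol w$ and satisfies $|f(\boldsymbol x;\boldsymbol w)|\le C(1+|\boldsymbol x|)^{\nu/2}$. Suppose that $\boldsymbol R$ converges as $N\to\infty$, and that all minimizers of the limiting expected cost realize the same function almost surely. Then $\widehat\Gamma-\Gamma\to0$ in mean square.*

The condition on the minimizers is automatic for a complete model with $\boldsymbol R\to\boldsymbol0$, however many redundant weights it has.

## EXTENSION TO TIME SERIES

The framework of [11] allows dependent inputs. For Markov data, the replacements can be applied to whole blocks.

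**Assumption 2** *The observed series $v(1-s),\dots,v(N)$ comes from a stationary Markov chain of known order $s\ge1$ whose $\beta$-mixing coefficients decay geometrically. The sample $z(k)$ is a fixed, known function of the window $(v(k-s),\dots,v(k))\in\mathbb R^d$. The window has a finite first moment and a density $p$ with*

$$\|p(\cdot+t)-p\|_1\le C|t|^\alpha\quad\text{for all }t\in\mathbb R^d,$$

*for a known $\alpha\in(0,1]$. Finally, $\sup_NE\{\exp(\ell(z;\mathcal T)^\theta)\}<\infty$ for some $\theta>0$.*

An example is an autoregression with a bounded Lipschitz regression function and Gaussian noise, modeled by networks with uniformly bounded output.

Put $a=\alpha/(54d)$ and $L=\lceil N^a\rceil$. Use the filter of Eq. (4) with $\eta=1$ and $r=\sqrt L$, and proceed as follows.

1. From the first half of the series, take as many windows as possible with gaps of length $L$ between them. Form their normalized histogram $q$ on $[-J,J)^d$ with cells of side $1/J$, where now $J=\lceil N^{1/(8d)}\rceil$. The conditional law under $q$ of the last value, given the first $s$, is the estimated transition law.
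2. Skip $L$ values. Divide the rest into alternating *buffers* of length $s$ and *blocks* of length $2L+s+1$, beginning and ending with a buffer and leaving any remainder untouched. This gives $n\asymp N/L$ blocks. Let $z_i$ be the sample formed by the central window of block $i$.
3. Let $Q_i$ integrate block $i$ against its conditional law given its two buffers, computed from the estimated transition law. Define $M$ by Eq. (3).

Wherever a normalization is undefined, use an arbitrary fixed density. Regard $\ell_z=\min\{\ell(z;\cdot),L\}$ as a function of the blocks, and set

$$U_i(z)=Q_i\Psi(M)\ell_z,\qquad \widehat\Gamma_{\rm ts}=\frac1n\sum_{i=1}^nU_i(z_i). \tag{6}$$

Leaving a gap around the test sample is the idea of $h$-block cross-validation [5].

**Theorem 2** *Under Assumption 2, for every $0<\gamma<a\min\{\theta,1/2\}$ and all sufficiently large $N$,*

$$|E\{\widehat\Gamma_{\rm ts}\}-\Gamma|\le\exp(-N^\gamma),\qquad E|\widehat\Gamma_{\rm ts}-\Gamma|\le\sqrt2\,\varphi+N^{-a}.$$

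## A LOWER BOUND AT THE OPTIMAL WEIGHT DECAY

The order of the bias in Theorem 1 is best possible, already for a complete model with one weight. Fix smooth densities $\pi_0$ and $\pi_1$ supported in $[0,1]$ and $[2,3]$, respectively. For $t\in[0,1]$, let $x$ have density $(1-t)\pi_0+t\pi_1$, and let $y=x+\varepsilon$ with independent standard Gaussian noise.

Fit $f(x;w)=wx$ to i.i.d. samples by Eq. (1) with $\kappa=1/N$. This is the leading term of the optimal weight decay in [11, Eq. (24)]. All conditions of Theorem 1 hold with $\nu=4$.

**Proposition 1** *In this example, every integrable estimator based on $N$ samples has absolute bias at least $16^{-N}/2$ for some $t$. For any sequence of such estimators, the set of $t$ at which $|\mathrm{bias}|^{1/N}\to0$ has Lebesgue measure zero.*

The proof uses the familiar link between bias and polynomial approximation, see e.g. [10].

## CONCLUSION

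For i.i.d. data with a density, under growth and moment conditions, the $o(1/N)$ bias of *FPER* can be replaced by $e^{-cN}$ without regularity assumptions on the network or its training. This order is optimal. For Hölder densities the estimator nearly attains the variance of the best unbiased estimator that has one more sample. For Markov series satisfying Assumption 2, the bias decays faster than every power of $N$.

General strongly mixing inputs, which [11] admits, are not covered. The constants are not optimized, and direct Monte Carlo evaluation of Eq. (5) may need exponentially many retrainings. Whether the same accuracy is attainable at moderate computational cost remains open.

## APPENDIX

Below, $C$ and $c$ are positive constants independent of $N$, and $N$ is sufficiently large. Put $\rho=\eta/64$ and $D(\zeta)=1-\zeta\Psi(\zeta)$. For a signed measure, $\|\cdot\|_1$ denotes the total mass of its variation.

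### The filter

**Lemma 1** *Let $r\le N$, with $r$ larger than a constant depending on $\eta$. Then $\Psi$ is entire, $\Psi(1)=1$, and:*

*(i) $|\zeta\Psi(\zeta)|\le6\exp[17r(|\mathrm{Im}\,\zeta|-b)_+^4]$ for all $\zeta$, and $\sum_j|\psi_j|\le e^{300r}$.*

*(ii) $|D(\zeta)|\le16e^{-\rho^4r}$ for $|\zeta-1|\le\rho$.*

*(iii) For $0\le t\le1$, $\Psi(t)$ is real and $t\Psi(t)^2\le1+\eta$.*

*Proof.* For real $X$ and $Y$,

$$\mathrm{Re}(X+iY)^4=X^4-6X^2Y^2+Y^4\ge X^4/2-17Y^4 . \tag{7}$$

Hence $F$ is entire. Since $|F_0|\le1$ on the strip $|\mathrm{Im}\,t|\le b$, the line of integration may be shifted to the horizontal line in that strip which is nearest to $\zeta$. Eq. (7) then gives

$$|F(\zeta)|\le2\exp[17r(|\mathrm{Im}\,\zeta|-b)_+^4]. \tag{8}$$

Let $|\zeta-1|\le\rho$, and split the original integral at $t=1-8\rho$. To the right, $F_0(t)\le\exp(-e^{8\rho/b})\le e^{-N}$. To the left, $X=\mathrm{Re}\,\zeta-t\ge7\rho$, so $e^{-rX^4/2}\le e^{-600\rho^4r}e^{-rX^4/4}$. Consequently,

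$$|F(\zeta)|\le2e^{17\rho^4r}\big(e^{-N}+e^{-600\rho^4r}\big)\le4e^{-\rho^4r}.$$

Also $F(0)\to1$ as $r,N\to\infty$, so $F(0)-F(1)\ge1/2$. Since $D(\zeta)=[F(\zeta)-F(1)]/[F(0)-F(1)]$, (ii) follows. Eq. (8) gives the first part of (i). Cauchy's estimate on $|\zeta|=2$ gives $|\psi_j|\le3e^{272r}2^{-j}$, and hence the second part.

On the real line $F$ decreases, so $0\le t\Psi(t)\le1$ on $[0,1]$. For $t\ge1-\eta/2$ this gives $t\Psi(t)^2\le1/t\le1+\eta$. For $t\le1-\eta/2=1-32\rho$, the mean value theorem gives

$$t\Psi(t)^2\le\Psi(t)\le2\max_{[0,1-32\rho]}|F'|.$$

Now $-F'$ is the convolution of the probability density $-F_0'$ with a kernel bounded by $r^{1/4}e^{-rt^4}$. The mass of $-F_0'$ to the left of $1-24\rho$ is at most $e^{-8\rho/b}$. The maximum is therefore at most $r^{1/4}(e^{-8\rho/b}+e^{-r(8\rho)^4})\le1/2$. ∎

### Two estimates for the replacement operator

Both theorems use the following setting. Let $P_i$ and $Q_i$, $1\le i\le n\le N$, be probability laws on a common space. The same symbols denote integration of the $i$th argument of a function. Let $\omega\ge1$ be a weight such that $\omega=1$ holds $Q_i$-almost surely for each $i$, and $\prod_i\int\omega^2dP_i\le2$. Put

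$$\mathbf P=\bigotimes_iP_i,\qquad \mu_i=|Q_i-P_i|,\qquad \delta_i=\int\omega^2d\mu_i\le3,\qquad \delta=\frac1n\sum_i\delta_i .$$

Let $\Omega$ be the product of $\omega$ over the $n$ arguments. Let $\mathcal B$ be the Banach space of complex measurable functions with norm $\sup|u|/\Omega$. The operator $M$ of Eq. (3) is a contraction on $\mathcal B$. The conditions of Lemma 1 are assumed, so

$$|u|\le\Lambda\Omega\quad\Longrightarrow\quad|\Psi(M)u|\le e^{300r}\Lambda\Omega . \tag{9}$$

In particular, the series defining the estimators converge. Since $\Psi(1)=1$, the operator $\Psi(M)$ fixes constants.

**Lemma 2** *If $|u|\le\Lambda\Omega$ and $r\le10^{-10}\eta^2n$, then*

$$|\mathbf PD(M)u|\le C\Lambda\big(e^{-\rho^4r}+e^{300r}1\{\delta>\rho/4\}\big).$$

*Proof.* By Eq. (9), it suffices to treat $\delta\le\rho/4$. Draw $j$ indices independently and uniformly from $\{1,\dots,n\}$, and let $S$ be the set of distinct indices obtained. The operators $I-Q_i$ are commuting idempotents, so

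$$\mathbf P(I-M)^ju=E_S\int u\;d\Big[\bigotimes_{i\in S}(P_i-Q_i)\otimes\bigotimes_{i\notin S}P_i\Big].$$

The integral is at most $2\Lambda\prod_{i\in S}\delta_i$ in absolute value. Each draw multiplies this product by $\delta_i$ if the index is new, and by $1$ otherwise. The conditional mean of that factor is at most $\delta+j/n$. Therefore

$$|\mathbf P(I-M)^ju|\le2\Lambda(\rho/2)^j\qquad\text{for }j\le\rho n/4 .$$

For every $j$, contractivity of $M$ gives the bound $2\Lambda2^j$.

Write $D(\zeta)=\sum_jD_j(1-\zeta)^j$. By Lemma 1, Cauchy's estimates on the circles of radii $\rho$ and $4$ about $1$ give

$$|D_j|\le16e^{-\rho^4r}\rho^{-j},\qquad|D_j|\le7e^{4352r}4^{-j}.$$

Use the first for $j\le\rho n/4$ and the second for larger $j$. This yields

$$|\mathbf PD(M)u|\le64\Lambda e^{-\rho^4r}+28\Lambda e^{4352r}2^{-\rho n/4}.$$

By the bound on $r$, the last term is at most $28\Lambda e^{-r}$. ∎

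The variance requires a norm which also sees synthetic samples, because $Q_i$ need not be absolutely continuous with respect to $P_i$. For $S\subseteq\{1,\dots,n\}$ define

$$\|u\|_S^2=\int|u|^2\,d\Big[\bigotimes_{i\in S}\mu_i\otimes\bigotimes_{i\notin S}P_i\Big],\qquad \|u\|_*^2=\sum_SW_{|S|}\|u\|_S^2,\qquad W_j=\frac{j!}{(4n)^j}.$$

Write $\|u\|=\|u\|_\emptyset$ for the norm of $L^2(\mathbf P)$. The inequalities $\sum_{|S|=j}\prod_{i\in S}\delta_i\le(n\delta)^j/j!$ and $\binom njW_j\le4^{-j}$ give, respectively,

$$\|u\|_*^2\le8\Lambda^2\ \text{ if }|u|\le\Lambda\Omega,\qquad\|u\|_*^2\le\tfrac43\|u\|^2\ \text{ if }\mu_i\le P_i\text{ for all }i. \tag{10}$$

**Lemma 3** *For every $u\in\mathcal B$, with an absolute constant $C$,*

$$\frac1n\sum_i\|Q_i\Psi(M)u\|\le\sqrt{1+\eta}\,\|u\|+Cb^{-3}\sqrt\delta\,\exp\big[17r(8\sqrt\delta-b)_+^4\big]\,\|u\|_* .$$

*Proof.* Let $A=n^{-1}\sum_iP_i$, the operator associated with the Hoeffding and Efron–Stein decomposition [6], and put $\Delta=M-A$. For each $S$ write $A=A_S+A_S'$, where

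$$A_S=\frac1n\sum_{i\notin S}P_i,\qquad A_S'=\frac1n\sum_{i\in S}P_i .$$

For the norm $\|\cdot\|_S$, each $P_i$ with $i\notin S$ is an orthogonal projection. Thus $A_S$ is self-adjoint with spectrum in $[0,1]$.

*Step 1: the remaining parts of $M$ are small.* By Cauchy–Schwarz, $|\Delta u|^2\le\delta n^{-1}\sum_i\mu_i|u|^2$ pointwise, where $\mu_i$ integrates the $i$th argument. Hence

$$\|\Delta u\|_S^2\le\frac\delta n\sum_{i\notin S}\|u\|_{S\cup\{i\}}^2+\delta^2\|u\|_S^2 .$$

Summing over $S$ and using $jW_{j-1}=4nW_j$ gives

$$\|\Delta u\|_*^2\le(4\delta+\delta^2)\|u\|_*^2\le7\delta\|u\|_*^2 . \tag{11}$$

For $i\in S$, Jensen's inequality gives $\|P_iu\|_S^2\le\delta_i\|u\|_{S\setminus\{i\}}^2$. Thus $\|A_S'u\|_S^2\le n^{-1}\sum_{i\in S}\delta_i\|u\|_{S\setminus\{i\}}^2$. As $W_{j+1}\le W_j/4$ for $j<n$,

$$\sum_SW_{|S|}\|A_S'u\|_S^2\le\frac\delta4\|u\|_*^2 . \tag{12}$$

*Step 2: a resolvent bound.* Let $\zeta$ have distance $t=\max\{b,8\sqrt\delta\}$ from $[0,1]$. Self-adjointness gives

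$$t\|u\|_S\le\|(\zeta-A_S)u\|_S\le\|(\zeta-M)u\|_S+\|\Delta u\|_S+\|A_S'u\|_S .$$

By Minkowski's inequality and Eq. (11), (12), we have $t\|u\|_*\le\|(\zeta-M)u\|_*+4\sqrt\delta\|u\|_*$. Both $M$ and $A$ are averages of $n$ commuting bounded idempotents on $\mathcal B$, so their spectra lie in $\{0,1/n,\dots,1\}$. Their resolvents at $\zeta$ therefore exist, and

$$\|(\zeta-M)^{-1}u\|_*\le\frac2t\|u\|_*,\qquad\|(\zeta-A)^{-1}u\|\le\frac1t\|u\|. \tag{13}$$

*Step 3: contour integration.* The points at distance $t$ from $[0,1]$ form a contour of length $2+2\pi t\le C$. On it, Lemma 1(i) gives $|\Psi|\le6H/b$, where $H=\exp[17r(8\sqrt\delta-b)_+^4]$. Apply Cauchy's formula in $\mathcal B$, together with Eq. (11), (13) and the identity

$$(\zeta-M)^{-1}-(\zeta-A)^{-1}=(\zeta-A)^{-1}\Delta(\zeta-M)^{-1}.$$

For $g=\Psi(M)u$ the result is

$$\|g\|_*\le Cb^{-2}H\|u\|_*,\qquad\|g-\Psi(A)u\|\le Cb^{-3}\sqrt\delta\,H\|u\|_* . \tag{14}$$

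Now decompose

$$Q_ig=P_i\Psi(A)u+P_i[g-\Psi(A)u]+(Q_i-P_i)g.$$

For the first term, the spectral theorem and Lemma 1(iii) give

$$\frac1n\sum_i\|P_i\Psi(A)u\|^2=\langle u,A\Psi(A)^2u\rangle\le(1+\eta)\|u\|^2 .$$

The second term is bounded by Eq. (14). For the third, $\|(Q_i-P_i)g\|\le\sqrt{\delta_i}\,\|g\|_{\{i\}}$. Since $W_1=1/(4n)$, Cauchy–Schwarz bounds the average of these norms by $2\sqrt\delta\|g\|_*$, and Eq. (14) applies again. ∎

### Proof of Theorem 1

*The pilot.* Condition on the pilot and take $P_i=P$, $Q_i=Q$ and $\omega(z)=\max\{1,|z|/N\}^\nu$. Then $\omega=1$ on the box and $E\{\omega^4\}\le1+CN^{-4}$, so the preceding setting applies. Let $\Omega_0$ be the product of $\omega$ over the pilot. By Assumption 1,

$$|u|\le\Lambda\Omega,\qquad\Lambda=CN^{2\nu}\Omega_0,\qquad E\{\Omega_0^4\}\le2 .$$

Let $\bar p=E\{\hat p\}$ and $\xi=\|\hat p-\bar p\|_1$. There are $K=(2BJ)^d\le N^{1/3}$ cells. Hoeffding's inequality [9] states that the mean of $j$ independent variables, each with range of length at most $2$, exceeds its expectation by $t$ with probability at most $e^{-jt^2/2}$. Applying it to each assignment of signs to the cells gives

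$$\Pr\{\xi>t\}\le2^Ke^{-Nt^2/4}. \tag{15}$$

Thresholding removes mass at most $(2B)^d\tau=2^dB^{-2}$. Normalization changes $\tilde p$ in $L^1$ by $1-\int\tilde p\le\|\tilde p-p\|_1$. Therefore

$$\delta\le\delta_0+2\xi,\qquad\delta_0=2^{d+1}B^{-2}+2\|\bar p-p\|_1+CN^{-4}. \tag{16}$$

For every density, $\delta_0\to0$. Indeed, cell averaging on the box is an $L^1$ contraction, and it converges to the identity on continuous functions of compact support. For a Hölder density with exponent $\alpha$,

$$\|\bar p-p\|_1\le\Pr\{|z|\ge B\}+CB^dJ^{-\alpha},$$

so in that case $\delta_0=O(B^{-2})$.

*Part (a).* Put $\bar u=\mathbf Pu=E\{h\mid\text{pilot}\}$. Since $\Psi(M)u$ is symmetric,

$$E\{\widehat\Gamma\mid\text{pilot}\}=\mathbf PM\Psi(M)u=\bar u-\mathbf PD(M)u .$$

Moreover $E\{\bar u\}=\Gamma$, and $\delta>\rho/4$ implies $\xi>\rho/16$. Lemma 2, Cauchy–Schwarz and Eq. (15) give

$$E\{\Omega_0|\mathbf PD(M)u|\}\le CN^{2\nu}\big(e^{-\rho^4r}+2^{K/2}e^{300r-N\rho^2/2048}\big). \tag{17}$$

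Here $r\ge10^{-10}\eta^2N/2$, $300r\le N\rho^2/4096$ and $K=o(N)$. The right side is thus at most $e^{-cN}$, with $c$ depending only on $\eta$. As $\Omega_0\ge1$, part (a) follows.

*Part (b).* Put $u_0=u-\bar u$, so that $|u_0|\le3\Lambda\Omega$ and $\widehat\Gamma-\bar u=Q_n\Psi(M)u_0$. Then

$$E\{(\widehat\Gamma-\Gamma)^2\}=\operatorname{Var}\{\bar u\}+E\|Q_n\Psi(M)u_0\|^2-2E\{(\bar u-\Gamma)\,\mathbf PD(M)u\}, \tag{18}$$

whereas $V=\operatorname{Var}\{\bar u\}+E\|u_0\|^2$. Since $|\bar u-\Gamma|\le CN^{2\nu}\Omega_0$, the last term of Eq. (18) is exponentially small by Eq. (17). By symmetry, Lemma 3 bounds $\|Q_n\Psi(M)u_0\|$ itself. There are two cases.

Suppose first that $\xi\le N^{-0.3}$. On the box,

$$|\hat p-p|\le J^d\xi+CJ^{-\alpha}\le\tau/4 .$$

Hence $\tilde p\le4p/3$ everywhere. Also $\int\tilde p\ge2/3$, so $Q\le2P$ and $|Q-P|\le P$. By Eq. (16), $\sqrt\delta=O(\log^{-7}N)$. Thus $8\sqrt\delta\le b$ and $b^{-3}\sqrt\delta=O(1/\log N)$. Lemma 3 and the second part of Eq. (10) yield

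$$\|Q_n\Psi(M)u_0\|^2\le(1+2\eta)\|u_0\|^2 .$$

Suppose next that $\xi>N^{-0.3}$. Since $8\sqrt{\delta_0}\le b$, Eq. (16) gives $(8\sqrt\delta-b)_+\le8\sqrt{2\xi}$. Lemma 3, the first part of Eq. (10) and $r\le10^{-10}N$ yield

$$\|Q_n\Psi(M)u_0\|^2\le Cb^{-6}N^{4\nu}\Omega_0^2\,e^{N\xi^2/32}.$$

Integrating Eq. (15) gives $E\{e^{N\xi^2/8}\}\le1+2^K$. By Hölder's inequality with exponents $2,4,4$, this case contributes at most

$$Cb^{-6}N^{4\nu}2^{K/2}\exp(-N^{0.4}/16)=o\big(\exp(-N^{1/3})\big)$$

to Eq. (18). Adding the contributions proves (b). ∎

### Proof of Corollary 1

The squared errors $e^2(z;\boldsymbol w)=[y-f(\boldsymbol x;\boldsymbol w)]^2$ are continuous in $\boldsymbol w$ and have a common square integrable envelope. By the uniform law of large numbers, the distance from $\widehat{\boldsymbol w}$ to the set of minimizers of the limiting cost tends to zero almost surely.

Fix a minimizer $\boldsymbol w^*$. The function $\boldsymbol w\mapsto E\{[e^2(z;\boldsymbol w)-e^2(z;\boldsymbol w^*)]^2\}$ is bounded and continuous, and it vanishes on that set. Its expected value at $\widehat{\boldsymbol w}$ therefore tends to zero, and this value bounds $\varphi^2$. Eq. (2) gives $V\to0$, and Theorem 1(b) applies. ∎

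### Proof of Theorem 2

Two standard facts are used. The first is the blocking inequality [15]: for $j$ stretches of the series separated by gaps of at least $L$, the joint law is within $2(j-1)\beta(L)$ in $\|\cdot\|_1$ of the product of the marginals. The second concerns two joint laws $\Pi$ and $\Pi'$ of a pair $(X,Y)$:

$$E_\Pi\|\Pi(\cdot\mid X)-\Pi'(\cdot\mid X)\|_1\le2\|\Pi-\Pi'\|_1 . \tag{19}$$

This follows by comparing both with the law that has the $X$-marginal of $\Pi$ and the conditional law of $\Pi'$.

Condition on all values outside the blocks. By the Markov property the blocks are independent, and the law $P_i$ of block $i$ depends only on its two buffers. Lemmas 2 and 3 apply with $\omega\equiv1$ and $\Lambda=L$.

*Accuracy of the replacements.* The histogram has $O(N^{1/4})$ cells and uses on the order of $N/L$ windows. By Assumption 2, cell averaging and restriction to the box change $p$ in $L^1$ by $O(J^{-\alpha}+J^{-1})=o(N^{-6a})$. The blocking inequality and the argument for Eq. (15) give

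$$\Pr\{\|q-p\|_1>N^{-6a}\}\le\exp(CN^{1/4}-cN^{1-13a})+CN\beta(L)\le Ce^{-cL}.$$

Hold $q$ fixed. By Eq. (19), the true and estimated transition laws differ by at most $2\|q-p\|_1$ on average over a stationary past. Start from a stationary left buffer, and exchange the true transitions for estimated ones, one at a time and beginning with the last. The joint law of a block and its two buffers changes by at most $CL\|q-p\|_1$. A second use of Eq. (19) shows that the mean of $\delta_i$ over stationary buffers is at most $CL\|q-p\|_1$.

The first half of the series and the buffer pairs of the odd-numbered blocks are mutually separated by gaps of at least $L$. The same holds for the even-numbered blocks. Apply the blocking inequality to each group, and then Hoeffding's inequality with deviation $N^{-6a}$, conditionally on $q$. This gives

$$\Pr\{\delta>CN^{-5a}\}\le Ce^{-cL}. \tag{20}$$

*Decoupling the test sample.* The function $U_i(\cdot)$ depends only on data outside block $i$, and $|U_i|\le Le^{300\sqrt L}$ by Eq. (9). The central window is separated from those data by gaps of length $L$. Apply the blocking inequality to the past, the window and the future, and then to the past and the future alone. It follows that replacing $z_i$ by an independent test sample $z$ changes each expectation below by at most

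$$CLe^{300\sqrt L}\beta(L)\le Ce^{-cL}.$$

*Bias.* Since $n^{-1}\sum_iU_i(z)=\ell_z-D(M)\ell_z$, Lemma 2 and Eq. (20) give

$$|E\{\widehat\Gamma_{\rm ts}\}-E\{\ell_z\}|\le CLe^{-c\sqrt L}.$$

The tail condition gives $0\le\Gamma-E\{\ell_z\}\le Ce^{-L^\theta/2}$. Together these prove the first claim.

*Absolute error.* Put $\lambda(z)=E_{\mathcal T}\{\ell_z\}$. Truncation is $1$-Lipschitz and so does not increase variance. Hence $E\{[\ell_z-\lambda(z)]^2\}\le\varphi^2$. Also

$$U_i(z)-\lambda(z)=Q_i\Psi(M)[\ell_z-\lambda(z)].$$

Outside the event in Eq. (20) we have $8\sqrt\delta\le b$. On that event, use the bound on $|U_i|$. Lemma 3 with $\eta=1$, Eq. (10) and Jensen's inequality then give

$$\frac1n\sum_iE|U_i(z_i)-\lambda(z_i)|\le\sqrt2\,\varphi+Cb^{-3}LN^{-5a/2}+Ce^{-cL}=\sqrt2\,\varphi+o(N^{-a}).$$

Finally, $n^{-1}\sum_i\lambda(z_i)$ has mean $E\{\ell_z\}=\Gamma+o(N^{-a})$ and variance at most $L^2[1/n+C\beta(L)]=o(N^{-2a})$. This proves the second claim. ∎

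### Proof of Proposition 1

Put $X=\sum_kx(k)^2$. Then $\widehat w-1=[\sum_kx(k)\varepsilon(k)-1]/(1+X)$, whose second moment given the inputs is $1/(1+X)$. Writing $E_t$ for expectation at parameter $t$,

$$\Gamma(t)=1+E_t\{x^2\}\int_0^\infty e^{-\sigma}\big(E_t\{e^{-\sigma x^2}\}\big)^Nd\sigma .$$

This is a polynomial in $t$ of degree $N+1$. The supports of $\pi_0$ and $\pi_1$ show that its leading coefficient has absolute value at least

$$3\int_0^\infty e^{-\sigma}(e^{-\sigma}-e^{-4\sigma})^Nd\sigma\ge3\int_{1/3}^{2/3}(v-v^4)^Ndv\ge4^{-N}.$$

The expectation of an estimator based on $N$ samples is a polynomial in $t$ of degree at most $N$. The leading coefficient of the bias therefore also has absolute value at least $4^{-N}$.

Two classical facts about a real monic polynomial of degree $j$ finish the proof [1]. By Chebyshev's theorem, its maximum modulus on $[0,1]$ is at least $2\cdot4^{-j}$. This gives the first claim. By Pólya's theorem, the real set on which its modulus is at most $\lambda^j$ has measure at most $4\lambda$.

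If $|\mathrm{bias}|^{1/N}\to0$ at $t$, then for each $\lambda>0$ we eventually have $|\mathrm{bias}|\le4^{-N}\lambda^{N+1}$. By Pólya's theorem and Fatou's lemma, the set of such $t$ has measure at most $4\lambda$. Letting $\lambda\to0$ gives the second claim. ∎
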